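# The Inverse Problem for the Proximity Function of the Multiple-Sets Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projection algorithm of Censor, Elfving, Kopf and Bortfeld sees a multiple-sets split feasibility problem only through its proximity function, a weighted sum of squared distances. We ask whether this function determines the problem. Consider problems whose sets have smooth boundaries containing no rays, and whose matrix has full row rank at least two and is not a multiple of an orthogonal matrix. In this class the proximity function determines exactly the following data, up to a similarity of the image space: the matrix, and the total weight of the violated constraints at every point of each space. If no two sets in the same space are tangent, it determines every set and every weight. For polyhedra in a single space uniqueness fails, and we find all linear identities among their squared distances. We also characterize the functions that occur as proximity functions, and show that for an injective matrix with more rows than columns each of them is produced by one convex set.

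## 1 Introduction

In this introduction we recall the proximity function of the multiple-sets split feasibility problem, review what is known about linear combinations of projections, and pose the problem of recovering the constraints from that function. We stress at the outset that our results concern exact data in finite dimensions. We make no claim about the stability of the recovery and propose no numerical method for it.

### 1.1 Proximity functions

Let $C_1,\dots,C_t\subseteq R^N$ and $Q_1,\dots,Q_r\subseteq R^M$ be nonempty closed convex sets and let $A$ be an $M\times N$ matrix. The *multiple-sets split feasibility problem* of Censor, Elfving, Kopf and Bortfeld [5] asks for a point in all $C_i$ whose image lies in all $Q_j$. The case $t=r=1$ is due to Censor and Elfving [4]. Write $d_Q$ for the distance to $Q$ and $P_Q$ for the orthogonal projection onto it. Given positive weights, the problem is represented in [5] by the *proximity function*

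$$p(x)=\frac12\sum_{i=1}^t\alpha_i\,d_{C_i}^2(x)+\frac12\sum_{j=1}^r\beta_j\,d_{Q_j}^2(Ax).\tag{1}$$

This function is minimized over a closed convex set $\Omega$ by the iteration

$$x^{k+1}=P_\Omega\big(x^k-s\nabla p(x^k)\big),\tag{2}$$

where $0<s<2/L$ and $L=\sum_i\alpha_i+\|A\|^2\sum_j\beta_j$. With a single set $Q$ and no sets $C_i$, this is Byrne's CQ-algorithm [3]. For other uses of proximity functions see Censor and Zaknoon [6].

### 1.2 Linear combinations of projections

Since $\nabla d_Q^2=2(I-P_Q)$, two problems with the same proximity function give a linear identity among projections. Zarantonello [13] determined when a sum of projections onto convex cones is such a projection. The closest work we know is that of Bauschke, Bui and Wang [2]. In Hilbert space, they give an analytic criterion for a linear combination of projections to be a projection [2, Theorem 3.10], and they determine the sets explicitly for convex combinations [2, Theorem 4.3].

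We need a geometric description of identities with many terms on both sides, and with matrices. Two sources of such identities are classical. The first is inclusion–exclusion: if $K\cup K'$ is convex, then

$$d_K^2+d_{K'}^2=d_{K\cup K'}^2+d_{K\cap K'}^2.\tag{3}$$

This is the valuation property of the metric projection; see, e.g., Schneider [11]. The second is the theorem of Pythagoras, which gives

$$d_{K\times S}^2+d_{K'\times S'}^2=d_{K\times S'}^2+d_{K'\times S}^2.\tag{4}$$

For example, the squares $[0,1]^2$ and $[2,3]^2$, equally weighted, have the same proximity function as $[0,1]\times[2,3]$ and $[2,3]\times[0,1]$.

### 1.3 The inverse problem

Our aim is to decide how much of a problem is determined by (1), or equivalently by the unconstrained iteration (2). We have not found this question in the literature.

In Section 2 we prove that inclusion–exclusion is the only source of identities for smooth sets without boundary rays. This holds even with several matrices of full row rank at least two, once rescaled copies of a matrix are identified. We assume nothing about curvature, so that the projections need not be differentiable outside the sets; compare Shapiro [12]. For polyhedra in one space we prove that inclusion–exclusion, (4), and identities among quadratic polynomials account for everything. We then treat matrices that are not onto. Section 3 applies the results to the radiation therapy model of [5]. The standard tools we use are stated in the Appendix.

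## 2 Recovering a Problem from Its Proximity Function

### 2.1 The violation function

The symbol $[\,\cdot\,]$ equals $1$ if the enclosed statement is true and $0$ otherwise. We write $1_K$ for the characteristic function of $K$ and $\delta_a$ for the unit mass at $a$.

A difference of two proximity functions has the form

$$f(x)=\frac12\sum_{l=1}^m\sum_{j\in J_l}c_j\,d_{Q_j}^2(A_lx).\tag{5}$$

Here the $J_l$ are disjoint finite index sets, the $c_j$ are real, $A_l$ is an $M_l\times N$ matrix, and $Q_j\subseteq R^{M_l}$ for $j\in J_l$. The *violation function* of the $l$-th family is

$$w_l(y)=\sum_{j\in J_l}c_j\,[y\notin Q_j].\tag{6}$$

Suppose that $A$ and $A'$ have full row rank and $A'^TA'=\lambda^2A^TA$ with $\lambda>0$. Then $A'=\lambda UA$ with $U$ orthogonal, and

$$d_{Q}^2(A'x)=\lambda^2d_{\lambda^{-1}U^TQ}^2(Ax).\tag{7}$$

We call the use of (7) *rescaling*. For matrices of full row rank it lets us assume that the $A_l^TA_l$ are pairwise nonproportional.

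The following lemma is the general form of (3).

**Lemma 1** *Let $Q_j\subseteq R^M$ be finitely many nonempty closed convex sets. If $w(y)=\sum_jc_j[y\notin Q_j]$ is constant, then*

$$\sum_jc_j\,[d_{Q_j}(y)>\rho]=0\quad\text{for all }y\in R^M,\ \rho\ge0.\tag{8}$$

*In particular, $w=0$ and $\sum_jc_jd_{Q_j}^2=0$.*

**Proof.** Let $w=\kappa$, and let $B$ be the closed ball with center $y$ and radius $\rho$. Then $\sum_jc_j1_{Q_j\cap B}=(\sum_jc_j-\kappa)1_B$. By Theorem 12 in the Appendix, the left-hand side of (8) equals $\kappa$. Taking $\rho$ large gives $\kappa=0$. Integrating (8) against $2\rho\,d\rho$ gives the last assertion. ■

### 2.2 Uniqueness analysis

**Definition 2** *A nonempty closed convex set $Q\subsetneq R^M$, $M\ge2$, is **rounded** if it has exactly one outer unit normal at each boundary point and its boundary contains no ray.*

All smooth compact convex bodies are rounded, even if they have flat faces. So are the unbounded sets that are smooth and strictly convex.

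We will detect a set by the kink that its projection has along its boundary. Another set could hide that kink if its normal lines ran tangent to this boundary. The next lemma rules out such tangency in almost all normal directions.

**Lemma 3** *Let $h$ be a convex function on an open convex subset $O$ of a Euclidean space $V$. Let $v:V\to V$ be Lipschitz, with*

$$v(x+\tau v(x))=(1+\tau)v(x)\quad\text{for all }x\in V,\ \tau\ge0.\tag{9}$$

*Then for almost every $\nu\in O$, either $v(\nabla h(\nu))=0$ or $\langle v(\nabla h(\nu)),\nu\rangle\ne0$.*

**Proof.** Let $X$ be the Borel set where $\nabla h$ exists and both alternatives fail, and suppose it has positive measure. By Theorem 14, $X$ has a density point $\nu\in X$ at which $\nabla h$ has a symmetric positive semidefinite derivative $H$. Put $x=\nabla h(\nu)$ and $v_0=v(x)\neq0$.

Write $v_0=He_1+e_0$ with $He_0=0$. If $e_0\ne0$, put $e=e_0$ and $\lambda=0$. Otherwise put $e=e_1$ and $\lambda=1$. In both cases $He=\lambda v_0$ and $\langle v_0,e\rangle>0$.

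Since $\nu$ is a density point, there are $\nu_k\in X$ with $\nu_k=\nu+\tau_ke+o(\tau_k)$ and $\tau_k\downarrow0$. Then $\nabla h(\nu_k)=x+\lambda\tau_kv_0+o(\tau_k)$. By (9) and $\langle v_0,\nu\rangle=0$,

$$0=\langle v(\nabla h(\nu_k)),\nu_k\rangle=(1+\lambda\tau_k)\langle v_0,\nu_k\rangle+o(\tau_k)=\tau_k\langle v_0,e\rangle+o(\tau_k),$$

which is a contradiction. ■

The proof of our main theorem borrows two devices. Removing terms by finite differences is familiar from the theory of ridge functions; see Pinkus [8]. Representing a signed family of sets by a signed family of support values follows Pukhlikov and Khovanskii [9].

**Theorem 4** *In (5), let each $A_l$ have rank $M_l\ge2$, let the matrices $A_l^TA_l$ be pairwise nonproportional, and let all $Q_j$ be rounded. The following are equivalent.*

*(i) Off some finite union of hyperplanes, $f$ is locally a polynomial of degree at most two.*

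*(ii) $f=0$.*

*(iii) $w_l=0$ for every $l$.*

*If these conditions hold, then for every $l$, every point $y$ and every unit vector $n$,*

$$\sum_{j\in J_l}c_j\,[\,y\in\partial Q_j\text{ with outer normal }n\,]=0.\tag{10}$$

**Proof.** Lemma 1 shows that (iii) implies (ii), and (ii) clearly implies (i). Assume (i). We prove (iii) and (10) by induction on $m$.

Let $Z$ be minimal, under inclusion, among the kernels of the $A_l$. Put

$$V=Z^\perp,\qquad\Lambda=\{l\mid\ker A_l=Z\},\qquad J=\bigcup_{l\in\Lambda}J_l.$$

Then $\dim V\ge2$. It suffices to prove (iii) and (10) for $l\in\Lambda$, because Lemma 1 then removes these families from $f$.

For $l\in\Lambda$ let $B_l:V\to R^{M_l}$ be the restriction of $A_l$, which is an isomorphism. For $j\in J_l$ define, in $V$,

$$K_j=B_l^{-1}Q_j,\qquad v_j(x)=x-B_l^{-1}P_{Q_j}(B_lx),\qquad\gamma_j(\nu)=\|(B_l^T)^{-1}\nu\|^2.$$

The set $K_j$ is rounded. The map $v_j$ is Lipschitz, satisfies (9), and vanishes exactly on $K_j$. The quadratic form $\gamma_j$ depends only on $l$, and different $l\in\Lambda$ give nonproportional forms.

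Let $h_j$ be the support function of $K_j$ and let $O_j$ be the interior of its domain. Where the gradient exists and $\nu\ne0$, the point $x_j(\nu)=\nabla h_j(\nu)$ is the only point of $K_j$ with outer normal $\nu$. Every outer normal of $K_j$ belongs to $O_j$, by Proposition 15.

*Step 1: generic directions.* We claim that almost every $\nu\in V$ has the following properties. For each $i\in J$ with $\nu\in O_i$, the point $x=x_i(\nu)$ exists, and:

(a) $\langle v_j(x),\nu\rangle\ne0$ whenever $j\in J$ and $x\notin K_j$;

(b) no $K_j$ has $x$ as a boundary point with outer normal $-\nu$;

(c) none of the hyperplanes in (i) contains $x+Z$;

(d) for $l\notin\Lambda$, the vector $\nu$ is not orthogonal to $\ker A_l$.

Property (a) is Lemma 3. Property (d) holds because $\ker A_l\not\subseteq Z$, by the minimality of $Z$.

For (b), fix in advance a point $x_{ij}$ in each nonempty $K_i\cap K_j$. If (b) fails, a hyperplane with normal $\nu$ separates $K_i$ from $K_j$, and it must contain $x_{ij}$. Thus $\nu$ is an outer normal of $K_i$ at $x_{ij}$. This confines $\nu$ to one ray, which is a null set.

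For (c), a hyperplane containing $x+Z$ has an equation $\langle a,\cdot\rangle=b$ with $0\neq a\in V$. Suppose that distinct $\nu,\nu'$ lie on a line parallel to $a$ that misses the origin, and that $x=x_i(\nu)$ and $x'=x_i(\nu')$ both satisfy this equation. Then

$$\langle x-x',\nu\rangle+\langle x'-x,\nu'\rangle=0.$$

Both terms are nonnegative, so both vanish. Hence the nonparallel vectors $\nu,\nu'$ are both normal to $K_i$ at $x$, which is impossible. Fubini's theorem now gives (c).

*Step 2: isolating a kink.* Fix such $\nu$ and $x$, and put

$$G=\{j\in J\mid x\in\partial K_j\text{ with outer normal }\nu\}=\{j\in J\mid\nu\in O_j,\ x_j(\nu)=x\}.$$

We show that

$$\sum_{j\in G}\frac{c_j}{\gamma_j(\nu)}=0.\tag{11}$$

By (c), there is a point $\bar x\in x+Z$ near which $\nabla f$ is affine. We have $\nabla f=\sum_jc_jg_j$, where $g_j=A_l^T(I-P_{Q_j})A_l$ for $j\in J_l$. If $j\in J$ and $x\in\partial K_j$ with outer normal $\nu'$, then Proposition 15(iii) gives, for fixed $\xi\in R^N$ and $\varepsilon\downarrow0$,

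$$g_j(\bar x+\varepsilon\xi)=\varepsilon\,\frac{\langle\nu',\xi\rangle_+}{\gamma_j(\nu')}\,\nu'+o(\varepsilon).\tag{12}$$

For each index $j\notin G$ we find a vector $u$ with $\langle u,\nu\rangle=1$, and a map $\tilde g_j$ differing from $g_j$ by a linear map, such that

$$\tilde g_j(\bar x+\varepsilon\xi+\varepsilon u)-\tilde g_j(\bar x+\varepsilon\xi)=o(\varepsilon)\quad\text{for every fixed }\xi.\tag{13}$$

There are four cases, and in the first three $\tilde g_j=g_j$.

- If $j\in J_l$ with $l\notin\Lambda$, take $u\in\ker A_l$, using (d).
- If $x$ is interior to $K_j$, then $g_j$ vanishes near $\bar x$ and any $u$ will do.
- If $x\in\partial K_j$, the normal $\nu'$ there is not parallel to $\nu$, by (b) and $j\notin G$. Take $u\perp\nu'$ and use (12).
- If $x\notin K_j$, take $u=\lambda v_j(x)$ with a suitable real $\lambda$, using (a), and put $\tilde g_j=-A_l^TP_{Q_j}A_l$.

To verify the last case, write $P=P_{Q_j}$, $y=A_l\bar x$ and $y'=y+\varepsilon A_l\xi$. For small $\varepsilon$ we have $P(y'+\varepsilon\lambda(y'-Py'))=Py'$. Also $A_lu=\lambda(y-Py)=\lambda(y'-Py')+O(\varepsilon)$. Since $P$ is nonexpansive, the difference in (13) is $O(\varepsilon^2)$.

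List the vectors so obtained as $u_1,\dots,u_k$. If necessary, add vectors with $\langle u,\nu\rangle=1$ so that $k\ge2$. Choose $\xi_0$ with $\langle\xi_0,\nu\rangle=1-k$, and define

$$\Delta_\varepsilon g=\frac1\varepsilon\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\,g\Big(\bar x+\varepsilon\xi_0+\varepsilon\sum_{q\in S}u_q\Big).$$

This operator annihilates affine maps, so $\Delta_\varepsilon\nabla f=0$ for small $\varepsilon$. By (13), $\Delta_\varepsilon g_j\to0$ for $j\notin G$. For $j\in G$, formula (12) gives $\Delta_\varepsilon g_j\to\nu/\gamma_j(\nu)$, because $(1-k+|S|)_+$ vanishes unless $|S|=k$. This proves (11).

*Step 3: separating the matrices.* The reciprocals of pairwise nonproportional positive definite quadratic forms on $V$ are linearly independent. To see this, choose linearly independent $a,b$ for which the ratios $\gamma(a)/\gamma(b)$ of these forms are all different. The real quadratics $\tau\mapsto\gamma(a+\tau b)$ are then nonproportional and have no real zeros. Their pairs of complex zeros are therefore disjoint, so their reciprocals have disjoint sets of poles.

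For each subset $G\subseteq J$, the rational function in (11) vanishes either identically or only on a null set. Discard these finitely many null sets. Then (11) forces $\sum_{j\in G\cap J_l}c_j=0$ for each $l\in\Lambda$. In other words,

$$\sum_{j\in J_l,\ \nu\in O_j}c_j\,\delta_{x_j(\nu)}=0\quad\text{for almost every }\nu\in V.\tag{14}$$

*Step 4: from directions to sets.* Fix $l\in\Lambda$, an arbitrary point $x\in V$ and an arbitrary unit vector $\nu_0\in V$. Put

$$G_0=\{j\in J_l\mid x\in\partial K_j\text{ with outer normal }\nu_0\},\qquad G_1=\{j\in J_l\mid\nu_0\in O_j\},$$

so that $G_0\subseteq G_1$.

As $\nu\to\nu_0$, the points $x_j(\nu)$ with $j\in G_1$ stay bounded. Those with $j\in J_l\setminus G_1$ tend to infinity whenever they are defined, since a cluster point would be a point of $K_j$ with outer normal $\nu_0$. Hence (14) holds with the sum restricted to $G_1$, almost everywhere in a small closed ball $W$ about $\nu_0$. We take $W\subseteq O_j$ for all $j\in G_1$. Since $h_j(\nu)=\langle x_j(\nu),\nu\rangle$ and $h_j$ is continuous on $W$,

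$$\sum_{j\in G_1}c_j\,\delta_{h_j(\nu)}=0\quad\text{for every }\nu\in W.$$

Shrink $W$ so that, for $j\in G_1$, the inequality $h_j(\nu)>\langle\nu,x\rangle$ holds on all of $W$ if it holds at $\nu_0$. Define the continuous functions

$$\mu_j(y)=\min_{\nu\in W}\big(h_j(\nu)-\langle\nu,y\rangle\big).$$

By Lemma 13,

$$\sum_{j\in G_1}c_j\,[\mu_j(y)<0]=0\quad\text{for all }y\in V.\tag{15}$$

Suppose that $\mu_j(x)=0$. By the choice of $W$, we then have $h_j(\nu_0)=\langle\nu_0,x\rangle$. So $\nu_0$ is a local, and hence global, minimizer of the convex function $h_j-\langle\cdot,x\rangle$, with value zero. This means that $j\in G_0$. Consequently the terms of (15) with $j\notin G_0$ are constant for $y$ near $x$.

For $j\in G_0$ and $y$ near $x$, we have $\mu_j(y)<0$ if and only if $y\notin K_j$. Indeed, $\mu_j\ge0$ on $K_j$. If $y\notin K_j$, the unit normal at $P_{K_j}y$ lies in $W$ by continuity, and it gives the value $-d_{K_j}(y)$.

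Thus $\sum_{j\in G_0}c_j[y\notin K_j]$ is constant near $x$, and its value at $y=x$ is zero. Taking $y=x+\varepsilon\nu_0$ gives $\sum_{j\in G_0}c_j=0$, which is (10) transported by $B_l$. Summing over the finitely many unit normals that occur at $x$ shows that $w_l\circ B_l$ is constant near $x$. As $x$ was arbitrary, $w_l$ is constant, and Lemma 1 gives $w_l=0$. ■

We now return to (1). Call two sets *tangent* if they have a common boundary point with a common outer normal there.

**Theorem 5** *Consider two problems in $R^N$ with rounded sets, at least one of them in each image space. Let their matrices $A,A'$ have full row rank at least two, and assume that $A^TA$ is not a multiple of $I$. The following are equivalent.*

*(i) With $\Omega=R^N$ and a common stepsize $s>0$, iteration (2) generates the same sequence for both problems from every starting point.*

*(ii) Their proximity functions $p,p'$ are equal.*

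*(iii) The second problem can be rescaled so that $A'=A$ and, for all $x$ and $y$,*

$$\sum_i\alpha_i[x\notin C_i]=\sum_i\alpha_i'[x\notin C_i'],\qquad\sum_j\beta_j[y\notin Q_j]=\sum_j\beta_j'[y\notin Q_j'].$$

*Suppose that these conditions hold and that no two of the $C_i$, and no two of the $Q_j$, are tangent. Then, after this rescaling and after merging repeated sets, the second problem has the same sets and weights as the first.*

**Proof.** By Lemma 1, (iii) implies (ii), and (ii) implies (i). If (i) holds, then $p-p'$ is constant. Rescale those of $I,A,A'$ whose Gram matrices are proportional to a common matrix, and apply Theorem 4. If $A'^TA'$ were not proportional to $A^TA$, we would get $\sum_j\beta_j[y\notin Q_j]=0$ for all $y$, which is false. Hence it is proportional, and Theorem 4 gives (iii).

For the last assertion, let $\operatorname{Nor}C$ be the set of pairs formed by a boundary point of $C$ and the outer unit normal there. It is closed and connected, by Proposition 15. By (10) and the positivity of the weights, $\operatorname{Nor}C_k'$ is covered by the sets $\operatorname{Nor}C_i$. These are disjoint, so $\operatorname{Nor}C_k'\subseteq\operatorname{Nor}C_i$ for one $i$.

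Every supporting half-space of $C_k'$ then contains $C_i$, so $C_i\subseteq C_k'$. Conversely, $C_k'=\operatorname{conv}\partial C_k'\subseteq C_i$. Applying (10) once more shows that the copies of $C_i$ in the second problem have total weight $\alpha_i$. The same argument applies in the image space. ■

Under the assumptions of Theorem 5, equality of the sums of squared distances forces equality of the whole weighted distribution of distances at each point, by (8). For instance, $p$ determines $\max_id_{C_i}$.

For compact sets, any positive tolerance makes smoothness unnecessary.

**Corollary 6** *Let the matrices be as in Theorem 4, let the $Q_j$ be arbitrary nonempty compact convex sets, and fix $\varepsilon>0$. The function*

$$\sum_{l}\sum_{j\in J_l}c_j\big(d_{Q_j}(A_lx)-\varepsilon\big)_+^2$$

*is constant if and only if $w_l=0$ for every $l$.*

**Proof.** Sufficiency follows by integrating (8) against $2(\rho-\varepsilon)_+\,d\rho$.

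For necessity, note that $(d_{Q_j}-\varepsilon)_+$ is the distance to the rounded set $Q_j+\varepsilon B$, where $B$ is the closed unit ball. By Theorem 4, $\sum_{j\in J_l}c_j[y\notin Q_j+\varepsilon B]=0$. A distant $y$ gives $\sum_{j\in J_l}c_j=0$, and hence $\sum_{j\in J_l}c_j1_{Q_j+\varepsilon B}=0$.

Let $h_j$ now denote the support function of $Q_j$. Intersecting with the sets $\{\langle\nu,\cdot\rangle\ge\tau\}$ and using Theorem 12, we get $\sum_{j\in J_l}c_j[h_j(\nu)+\varepsilon\|\nu\|\ge\tau]=0$ for all $\nu$ and $\tau$. Thus $\sum_{j\in J_l}c_j\delta_{h_j(\nu)}=0$. Apply Lemma 13 on $B$ to the functions $h_j-\langle\cdot,y\rangle$, whose minima are $-d_{Q_j}(y)$. This gives $w_l(y)=0$. ■

**Remark 7** *The squares of Subsection 1.2 show that Theorem 4 fails without smoothness. It also fails if boundary rays are allowed: the four coordinate half-planes with unit weights give $p(x)=\|x\|^2/2$, and so does any rotation of them. If $A$ is not onto, reflecting $Q$ in the range of $A$ leaves $d_Q(Ax)$ unchanged. Finally, values far from the sets do not suffice. Concentric balls of radii $1,3$ with weights $1,3$, and of radii $2,4$ with weights $3,1$, give the same proximity function outside the largest ball.*

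### 2.3 Polyhedral sets

Here polyhedra are nonempty and may be unbounded or of lower dimension. Let $\mathcal P$ be the real vector space spanned by the characteristic functions of polyhedra in $R^N$. By Lemma 1, the assignment $1_K\mapsto d_K^2$ extends to a linear map $\mathcal D$ on $\mathcal P$. Thus inclusion–exclusion is built into $\mathcal P$.

Let $\mathcal A\subseteq\mathcal P$ be spanned by the characteristic functions of affine subspaces. Let $\mathcal R\subseteq\mathcal P$ be spanned by the functions

$$1_{K+S}+1_{K'+S'}-1_{K+S'}-1_{K'+S},\tag{16}$$

where $K,K'\subseteq W$ and $S,S'\subseteq W^\perp$ are polyhedra and $W$ is any linear subspace.

**Theorem 8** *For $\varphi\in\mathcal P$, the function $\mathcal D\varphi$ is a polynomial if and only if $\varphi\in\mathcal R+\mathcal A$. In particular, $\ker\mathcal D=\mathcal R+(\mathcal A\cap\ker\mathcal D)$.*

**Proof.** By (4), $\mathcal D$ vanishes on $\mathcal R$, and it maps $\mathcal A$ to polynomials. It remains to prove the converse.

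Let $\mathcal P_k$ be spanned by $\mathcal R+\mathcal A$ and by the characteristic functions of polyhedra that lie in $k$-dimensional linear subspaces. Then $\mathcal P_N=\mathcal P$ and $\mathcal P_0=\mathcal R+\mathcal A$. It suffices to show that if $k\ge1$, $\varphi\in\mathcal P_k$ and $\mathcal D\varphi$ is a polynomial, then $\varphi\in\mathcal P_{k-1}$.

Taking $K'=S'=\{0\}$ in (16) gives $1_{K+S}\equiv1_K+1_S$ modulo $\mathcal R+\mathcal A$. Therefore

$$1_{K+S}\in\mathcal P_{k-1}\tag{17}$$

whenever $K\subseteq W$ with $\dim W<k$, and $S\subseteq W^\perp$ either is an affine subspace or lies in a linear subspace of dimension less than $k$. With $S$ a point, this covers every polyhedron of dimension less than $k$.

After subtracting an element of $\mathcal R+\mathcal A$, write $\varphi=\sum_E\varphi_E$. Here $E$ runs over finitely many distinct $k$-dimensional linear subspaces, and $\varphi_E=\sum c_K1_K$ involves only polyhedra $K\subseteq E$. For a nonempty face $F$ of such a $K$, let $N_F$ be the normal cone of $K$ along $F$, taken within $E$. Put

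$$u_K=\sum_F(\dim F)\,1_{F+N_F},\qquad u_E=\sum c_Ku_K.$$

If $0<\dim F<k$, let $W$ be the direction space of $F$ and let $a$ be the point of $\operatorname{aff}F$ in $W^\perp$. Then $F+N_F=(F-a)+(a+N_F)$, where $F-a\subseteq W$ and $a+N_F\subseteq W^\perp\cap E$, so (17) applies. If $\dim F=k$, then $F+N_F=K$. Hence

$$u_E-k\varphi_E\in\mathcal P_{k-1}.\tag{18}$$

The polyhedra $F+N_F+E^\perp$ cover $R^N$ and have disjoint interiors. On each of them $P_K$ is the projection onto $\operatorname{aff}F$. Thus $\operatorname{div}P_K=u_K\circ P_E$ almost everywhere. Taking the Laplacian of $\mathcal D\varphi$, we see that $\sum_Eu_E\circ P_E$ agrees almost everywhere with a polynomial. It takes finitely many values, so for some constant $\kappa$,

$$\sum_Eu_E(P_Ex)=\kappa\quad\text{for almost every }x.\tag{19}$$

Fix $E$. For $E'\ne E$, the function $u_{E'}\circ P_{E'}$ is a combination of characteristic functions of polyhedra $Y=\{x\mid\langle a_q,x\rangle\le b_q\text{ for all }q\}$ with $a_q\in E'$. Choose $z\in E^\perp$ that is not orthogonal to any of the finitely many $a_q\notin E$.

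As the integer $n$ tends to infinity, $1_Y(x+nz)$ converges pointwise. The limit is either zero or the characteristic function of the polyhedron defined by the inequalities with $a_q\in W:=E\cap E'$. That polyhedron has the form $K+W^\perp$ with $K\subseteq W$, and it meets $E$ in $K+(W^\perp\cap E)$. Since $\dim W<k$, (17) applies to this intersection.

Replace $x$ by $x+nz$ in (19) and pass to the limit. The term $u_E(P_Ex)$ is unchanged, and all the limiting terms depend only on $P_Ex$. Hence $u_E$ agrees, almost everywhere on $E$, with some $\psi\in\mathcal P_{k-1}$ that is a combination of characteristic functions of polyhedra in $E$.

On $E$, the difference $u_E-\psi$ is locally constant off a finite union $H$ of hyperplanes of $E$. It therefore vanishes off $H$, and so equals $(u_E-\psi)1_H$. Expanding $1_H$ by inclusion–exclusion expresses it through polyhedra of dimension less than $k$. Thus $u_E\in\mathcal P_{k-1}$, and (18) gives $\varphi_E\in\mathcal P_{k-1}$. ■

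Squared distances to polyhedra satisfy condition (i) of Theorem 4. Hence a linear identity in $R^N$ that involves both rounded sets and polyhedra splits into one identity of each kind, and Theorems 4 and 8 together describe all such identities.

### 2.4 Matrices that are not onto

One spare dimension in the image space lets a single set imitate a whole family.

**Theorem 9** *Let $A$ be an $M\times N$ matrix of rank less than $M$, let $\beta>0$, and let $p:R^N\to[0,\infty)$. There is a nonempty closed convex set $Q\subseteq R^M$ with $p(x)=\frac\beta2d_Q^2(Ax)$ for all $x$ if and only if both $\sqrt p$ and $\frac\beta2\|A\cdot\|^2-p$ are convex.*

**Proof.** We may take $\beta=1$. The conditions are necessary because $d_Q$ is convex and $\|y\|^2-d_Q^2(y)=\sup_{q\in Q}(2\langle y,q\rangle-\|q\|^2)$.

Assume the conditions. On lines parallel to $\ker A$, the function $p$ is convex, concave and nonnegative, and hence constant. So $p=\pi\circ A$ for a function $\pi$ on the range $E$ of $A$. The functions $u=\sqrt{2\pi}$, $\pi$ and $\frac12\|\cdot\|^2-\pi$ are convex on $E$. The last two have a differentiable sum, so both are differentiable.

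Fix $y'\in E$ and put $g=\nabla\pi(y')$. The concavity of $\pi-\frac12\|\cdot\|^2$ gives

$$u(y)^2\le\|y-(y'-g)\|^2+\big(u(y')^2-\|g\|^2\big)\quad\text{for all }y\in E,\tag{20}$$

with equality at $y=y'$. Taking $y=y'-g$ shows that the last bracket equals $\theta^2$ for some $\theta\ge0$.

Choose a unit vector $e\perp E$ and define the closed set

$$Q=\big\{\xi+\tau e\ \big|\ \xi\in E,\ \tau\ge0,\ \sqrt{\|y-\xi\|^2+\tau^2}\ge u(y)\text{ for all }y\in E\big\}.$$

By definition $d_Q\ge u$ on $E$. By (20), $Q$ contains $y'-g+\theta e$, whose distance from $y'$ is $u(y')$. Since $y'$ was arbitrary, $d_Q=u$ on $E$.

It remains to show that $Q$ is convex. The function $u$ is the supremum of its affine minorants $\ell=\langle a,\cdot\rangle+b$, $a\in E$. These satisfy $\|a\|\le1$, since $u=d_Q$ is $1$-Lipschitz. For $\tau\ge0$,

$$\inf_{y\in E}\Big(\sqrt{\|y-\xi\|^2+\tau^2}-\ell(y)\Big)=\tau\sqrt{1-\|a\|^2}-\ell(\xi).$$

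Hence $Q$ is defined by linear inequalities in $(\xi,\tau)$. ■

**Corollary 10** *A function $p:R^N\to[0,\infty)$ has the form (1), for some matrix and some closed convex sets, if and only if $\sqrt p$ is convex and $p$ has a Lipschitz gradient. In that case, for every injective $M\times N$ matrix $A$ with $M>N$, there are $\beta>0$ and a single closed convex set $Q$ with $p=\frac\beta2d_Q^2(A\cdot)$.*

**Proof.** For (1), $\sqrt p$ is a weighted Euclidean norm of nonnegative convex functions, so it is convex, and $\nabla p$ is Lipschitz. Conversely, if $\sqrt p$ is convex and $\nabla p$ has Lipschitz constant $L>0$, then $\frac L2\|\cdot\|^2-p$ is convex. Apply Theorem 9 with $\beta=L/\sigma^2$, where $\sigma$ is the smallest singular value of $A$. ■

With $Ax=(x,0)$ and $\beta=L$, iteration (2) becomes the CQ-algorithm with stepsize $sL\in(0,2)$ for one set in $R^{N+1}$. The product space device of Pierra [7] gives such a reduction in dimension $tN+rM$. Projecting onto the new set need not be easy.

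## 3 The inverse problem in intensity-modulated radiation therapy

The treatment planning model of [5, Section 3] combines polyhedral constraints with *equivalent uniform dose* (EUD) constraints. Let $D_\mu$ consist of the rows of the dose matrix that belong to structure $\mu$, which has $n_\mu$ voxels. An EUD constraint requires $D_\mu x\in\Theta_\mu$. For an organ at risk with exponent $a>1$, and for a target with exponent $a<0$, the sets are respectively

$$\Theta_\mu=\Big\{h\ \Big|\ \sum_i|h_i|^a\le n_\mu E_\mu^a\Big\},\qquad\Theta_\mu=\Big\{h>0\ \Big|\ \sum_ih_i^a\le n_\mu E_\mu^a\Big\}.\tag{21}$$

Here $E_\mu>0$ is the prescribed bound, and the first set is extended to negative doses by symmetry. Both sets are closed, smooth and strictly convex, so they are rounded when $n_\mu\ge2$.

**Corollary 11** *Consider two plans, each consisting of polyhedral constraints and of constraints (21) with weights $\beta_\mu>0$. Assume that in each plan the blocks $D_\mu$ have full row rank at least two and the matrices $D_\mu^TD_\mu$ are pairwise nonproportional. If the proximity functions differ by a constant, then the EUD constraints of the two plans can be matched so that, after rescaling, they have the same blocks, sets and weights.*

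**Proof.** The polyhedral terms are piecewise quadratic, so the difference of the EUD terms satisfies condition (i) of Theorem 4. After rescaling, each family in (5) contains at most one constraint from each plan. Its violation function can vanish only if it contains one from each, with equal sets and equal weights. ■

The rank assumption requires each structure to have no more voxels than there are radiation sources. We obtain no uniqueness result for larger structures. If the whole dose matrix is injective and has more rows than columns, Corollary 10 reproduces the proximity function of the entire plan with one convex constraint in the dose space, which need not be of EUD type.

## 4 Conclusions

For rounded sets and matrices of full row rank, the proximity function carries exactly the information in the matrices and the violation functions, up to rescaling. For polyhedra in one space, the only additional identities come from orthogonal products and affine subspaces. For an injective matrix that is not onto, one convex set can produce any proximity function.

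We have not classified the identities among sets that are neither rounded nor polyhedral, apart from Corollary 6, nor those among polyhedra seen through several different matrices.

## Appendix

We collect here the known results used above. The first is the existence of the Euler characteristic, in the form due to Hadwiger.

**Theorem 12** *(See [1, Section I.7].) If $K_j$ are finitely many compact convex sets, possibly empty, and $\sum_jc_j1_{K_j}=0$, then $\sum_jc_j[K_j\ne\emptyset]=0$.*

**Lemma 13** *Let $\phi_j$ be finitely many continuous convex functions on a nonempty compact convex set $W$. If $\sum_jc_j\delta_{\phi_j(\nu)}=0$ for every $\nu\in W$, then $\sum_jc_j\delta_{\min_W\phi_j}=0$.*

**Proof.** For each real $\tau$, the sets $K_j=\{\nu\in W\mid\phi_j(\nu)\le\tau\}$ satisfy $\sum_jc_j1_{K_j}=0$. By Theorem 12, $\sum_jc_j[\min_W\phi_j\le\tau]=0$ for every $\tau$. ■

**Theorem 14** *(**Alexandrov's Theorem**; see [10, Theorem 13.51].) Let $h$ be convex on an open convex set. For almost every $\nu$, the gradient $\nabla h(\nu)$ exists and there is a symmetric positive semidefinite $H$ such that*

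$$\nabla h(\nu')=\nabla h(\nu)+H(\nu'-\nu)+o(\|\nu'-\nu\|)$$

*as $\nu'\to\nu$ through points of differentiability.*

**Proposition 15** *Let $Q$ be rounded.*

*(i) Every outer normal of $Q$ is interior to the domain of its support function.*

*(ii) The boundary $\partial Q$ is connected, the outer unit normal is continuous on it, and $Q=\operatorname{conv}\partial Q$.*

*(iii) If $y\in\partial Q$ has outer unit normal $n$, then for every $\eta$,*

$$(I-P_Q)(y+\varepsilon\eta)=\varepsilon\langle n,\eta\rangle_+\,n+o(\varepsilon)\quad\text{as }\varepsilon\downarrow0.$$

**Proof.** (i) The subdifferential of the support function at an outer normal is the corresponding face. This face is nonempty, and it is bounded because it contains no ray. A proper convex function has a nonempty bounded subdifferential only at interior points of its domain.

(ii) The set $Q$ has interior points and contains no line. In dimension $M\ge2$, such a set is the convex hull of its boundary, and its boundary is homeomorphic to a sphere or to $R^{M-1}$. The unit normal is single-valued and has a closed graph, so it is continuous.

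(iii) At a point of $Q$, the directional derivative of $P_Q$ is the projection onto the tangent cone [13]. Here that cone is the half-space $\{\eta\mid\langle n,\eta\rangle\le0\}$. ■
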